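# A SHARP APPROXIMATE LAGRANGIAN MULTIPLIER RULE IN SET OPTIMIZATION WITHOUT A STRONG MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Lagrangian multiplier rule for ε-$l$-weak minimal solutions of set optimization problems with solid ordering cones and a Slater-type constraint qualification. Neither a strong minimum of the optimal image set nor convexlikeness is required. Both are replaced by the finiteness of a number $\rho=\inf_m(\nu_m+r_m)$, where $\nu_m$ measures the nonconvexity of the problem on $m$-tuples of values and $r_m$ is a one-sided covering radius of the optimal image set. The solution minimizes a Lagrangian within every tolerance greater than $\varepsilon+\rho$, and within $\varepsilon+\rho$ if its image is cone compact. This threshold is best possible for every cone bounded image set and all prescribed bounds on the numbers $\nu_m$. We also determine the image sets $A$ with $A+K\ne Y$ for which near convexlikeness always gives the rule without loss. In separable spaces they are exactly the sets with a strong minimum. This answers a question of Lalitha and Dhingra.

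**Mathematics Subject Classification.** 49J53, 90C46, 90C26.

**Keywords.** Set optimization, approximate solutions, Lagrangian multiplier rule, covering radius, Lagrangian duality, saddle points.

## 1. Introduction

A Lagrangian multiplier rule allows the constraints of an optimization problem to be moved into its objective, and strong duality and saddle point theorems usually rest on such a rule. For scalar problems, convexity and a constraint qualification give an exact rule. Without convexity there may be a gap, which can be estimated by a measure of nonconvexity [1]. When the objective takes sets as values, the shape of the optimal set is a second source of a gap.

Let $X$ be a nonempty set, and let $Y$ and $Z$ be real Hausdorff topological vector spaces ordered by cones $K$ and $C$ with nonempty interiors. For $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ we study the problem

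$$\text{(P)}\qquad \text{WMin}\ F(x)\quad\text{subject to}\quad x\in M:=\{x\in X: G(x)\cap(-C)\neq\emptyset\}.$$

In the vector approach, a feasible point solves (P) if one element of its image is weakly minimal in $F(M)$. Lagrangian theory for this notion was developed by Corley [3] and Luc [12], and for approximate solutions by Rong and Wu [13]. García-Castaño and Melguizo-Padial [5] have recently used convex processes as multipliers in nonconvex set-valued problems.

In the set approach of Kuroiwa [10], whole images are compared. Hernández and Rodríguez-Marín [7] obtained a multiplier rule for convexlike problems under a separation and attainment condition. Convex set optimization problems were studied by Huerga, Jiménez and Novo [9] and, in a complete-lattice setting, by Hamel and Löhne [6].

Lalitha and Dhingra [11] treated approximate solutions in the set approach. Their multiplier rule requires near convexlikeness and a strong minimum of the optimal image set, and they asked whether the second requirement can be relaxed. Schrage [14] observed that the hypotheses of both [7] and [11] force the point to be a solution in the vector sense, and derived both rules from one rule for such solutions. So none of these three rules applies to a point that is a solution only in the set sense.

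The aim of this paper is to prove a rule that covers such points and to show that it is optimal. We attach to the problem its nonconvexity defects $\nu_1\le\nu_2\le\cdots$, where $\nu_1=0$ means near convexlikeness. To the image $A$ of an ε-$l$-weak minimal solution we attach covering radii $r_1(A)\geq r_2(A)\geq\cdots$, which vanish if $A$ has a strong minimum. Assume the constraint qualification of [11], and suppose that

$$\gamma=\varepsilon+\inf_{m}\big(\nu_m+r_m(A)\big)$$

is finite. We show that a single linear multiplier makes the solution minimal for the Lagrangian within every tolerance $\eta>\gamma$, and within $\gamma$ if $A$ is $K$-compact (Theorem 3.2). This contains the rule of [11] and the necessity part of the rule of [14]. It also gives rules without any loss for classes of nonconvex problems whose solutions need not be vector solutions (Corollary 3.4 and Example 3.5).

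The threshold cannot be lowered for any $K$-bounded set $A$ and any prescribed bounds on the defects (Theorem 4.1). If only near convexlikeness is assumed and no loss is allowed, we find the exact condition on a set $A$ with $A+K\ne Y$ (Theorem 4.3). It is equivalent to a strong minimum when $Y$ is separable, and is strictly weaker in some nonseparable spaces.

Several of our tools come from earlier work. The powers $F(x)^m$, combined with finite covers of an image set, were used by Eichfelder, Quintana and Rocktäschel [4] to approximate set optimization problems by vector problems. The defects $\nu_m$ follow the idea of Aubin and Ekeland [1]. Comparing sets by translation along an interior direction is the scalarization idea of [8]. We claim no novelty for the special case of cone convex maps.

Section 2 introduces the defects and the radii. Section 3 contains the multiplier rule, and Section 4 proves its sharpness. Sections 5 and 6 give the consequences for duality and saddle points.

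## 2. Preliminaries

Throughout, $Y\neq\{0\}$, the cones $K$ and $C$ are closed, convex and pointed with nonempty interiors, and $F$ and $G$ have nonempty values. We fix $e\in\operatorname{int}K$ and $\varepsilon\geq0$. The dual cones are denoted by $K^+$ and $C^+$, and

$$K_e^+:=\{\varphi\in K^+:\varphi(e)=1\}.$$

This set is nonempty, because $0$ can be separated from $\operatorname{int}K$.

For nonempty $A,B\subseteq Y$ we write

$$A\le^l B\iff B\subseteq A+K,\qquad A<^lB\iff B\subseteq A+\operatorname{int}K.$$

Both relations are transitive, and a chain containing one strict relation is strict.

As in [11], a point $x_\varepsilon\in M$ is an *ε-$l$-weak minimal solution* of (P) if

$$x\in M,\quad F(x)+\varepsilon e<^lF(x_\varepsilon)\quad\Longrightarrow\quad F(x_\varepsilon)<^lF(x)+\varepsilon e.$$

For $x=x_\varepsilon$ this implication always holds. The point $x_\varepsilon\in M$ is an *ε-weak minimal solution*, or a solution in the vector sense, if some $y_\varepsilon\in F(x_\varepsilon)$ satisfies

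$$(F(M)-y_\varepsilon+\varepsilon e)\cap(-\operatorname{int}K)=\emptyset.\tag{2.1}$$

Problem (P) satisfies *CQ* if each $\psi\in C^+\setminus\{0\}$ takes a negative value on $G(X)$. This is implied by Slater's condition $G(X)\cap(-\operatorname{int}C)\ne\emptyset$.

A set $A\subseteq Y$ is *$K$-bounded* if $A\subseteq b+K$ for some $b\in Y$. If moreover $b\in A$, then $b$ is a *strong minimum* of $A$. Finite sets are $K$-bounded, since $e\in\operatorname{int}K$. Taking the infimum of some $\varphi\in K_e^+$ shows that every nonempty $K$-bounded set satisfies

$$A\not\subseteq A+\delta e+K\qquad\text{for all }\delta>0.\tag{2.2}$$

The set $A$ is *$K$-compact* [12] if every cover of $A$ by sets $U+K$ with $U$ open has a finite subcover. Compact sets are $K$-compact. So is every set $A$ with $A\subseteq\{a_1,\dots,a_m\}+K$ for some $a_1,\dots,a_m\in A$.

**Lemma 2.1.** *Let $A$ be nonempty and $K$-compact.*

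(i) *If $A\subseteq D+\operatorname{int}K$, then $A\subseteq D_0+\delta e+\operatorname{int}K$ for some finite $D_0\subseteq D$ and some $\delta>0$.*

(ii) *$A$ is $K$-bounded and $A\not<^lA$.*

*Proof.* The sets $d+\delta e+\operatorname{int}K$ with $d\in D$ and $\delta>0$ are open, are unchanged by adding $K$, and cover $A$. Choosing a finite subcover and the least $\delta$ in it proves (i). The case $D=Y$ gives $K$-boundedness. If $A<^lA$, then (i) with $D=A$ contradicts (2.2). □

We now define the quantities that govern the multiplier rule. We use the convention $\inf\emptyset=+\infty$.

**Definition 2.2.** For $m\in\mathbb N=\{1,2,\dots\}$ let

$$W_m:=\bigcup_{x\in X}(F(x)+K)^m\times(G(x)+C)\subseteq Y^m\times Z.$$

The *defect of order $m$* of (P) is

$$\nu_m:=\inf\{t\geq0:\operatorname{conv}W_m+t(e,\dots,e,0)\subseteq\operatorname{cl}W_m\}.$$

The *radius of order $m$* of a nonempty set $A\subseteq Y$ is

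$$r_m(A):=\inf\{t\in\mathbb R: A+te\subseteq\{c_1,\dots,c_m\}+K\text{ for some }c_1,\dots,c_m\in\operatorname{conv}A\}.$$

Finally,

$$\rho(A):=\inf_{m\in\mathbb N}\big(\nu_m+r_m(A)\big).$$

If $\nu_m$ is finite, the infimum defining it is attained, because $\operatorname{cl}W_m$ is closed. Hence $\nu_m=0$ if and only if $\operatorname{cl}W_m$ is convex. In particular, $\nu_1=0$ says exactly that $(F,G)$ is *nearly $(K\times C)$-convexlike* on $X$. Since $W_m$ is a projection of $W_{m+1}$, we have $\nu_m\le\nu_{m+1}$.

**Lemma 2.3.** *Let $A\subseteq Y$ be nonempty.*

(i) *$0\le r_{m+1}(A)\le r_m(A)$, and $r_m(A)$ is finite if and only if $A$ is $K$-bounded.*

(ii) *If $A\subseteq\{a_1,\dots,a_m\}+K$ with $a_1,\dots,a_m\in A$, then $r_m(A)=0$.*

(iii) *If $A$ is $K$-compact, then $r_m(A)\to0$.*

*Proof.* Suppose that $A+te\subseteq\{c_1,\dots,c_m\}+K$ with $c_i\in\operatorname{conv}A$. Then $A$ is $K$-bounded. For $\varphi\in K_e^+$ we get $\inf\varphi(A)+t\geq\min_i\varphi(c_i)\geq\inf\varphi(A)$, so $t\geq0$. Conversely, if $A\subseteq b+K$ and $a\in A$, then $A+te\subseteq a+K$ for large $t$. Monotonicity follows by repeating a point. This proves (i), and (ii) follows. For (iii), apply Lemma 2.1(i) to $D=A-te$ with $t>0$ arbitrary. □

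**Example 2.4.** All the defects vanish in each of the following cases.

(a) $X$ is convex, $\lambda F(x)+(1-\lambda)F(x')\subseteq F(\lambda x+(1-\lambda)x')+K$ for all $x,x'\in X$ and $\lambda\in[0,1]$, and the same holds for $G$ and $C$. Applying this inclusion in each coordinate shows that $W_m$ is convex.

(b) $Y$ and $Z$ are finite dimensional, $X$ is the set of measurable maps from $[0,1]$ to a measurable space, and

$$F(x)=\int_0^1F_0(s,x(s))\,ds,\qquad G(x)=\int_0^1G_0(s,x(s))\,ds$$

are nonempty Aumann integrals. No convexity of $F_0$ or $G_0$ is needed. Indeed, let $w=(f_1,\dots,f_m,g)$ and $w'$ be tuples of integrable selections belonging to $x$ and $x'$, and let $\lambda\in[0,1]$. Lyapunov's convexity theorem gives a measurable set $\Omega$ with $\int_\Omega(w-w')=\lambda\int_0^1(w-w')$. The map equal to $x$ on $\Omega$ and to $x'$ elsewhere then produces the point $\lambda\int_0^1 w+(1-\lambda)\int_0^1 w'$. Thus $W_m$ is convex.

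The next notion lets us treat the set approach and the vector approach together.

**Definition 2.5.** Let $x_\varepsilon\in M$. A nonempty set $A\subseteq F(x_\varepsilon)$ is an *ε-witness* of $x_\varepsilon$ if there are no $x\in M$ and $t>\varepsilon$ with $F(x)+te\le^lA$.

**Lemma 2.6.** *If $x_\varepsilon$ is an ε-$l$-weak minimal solution of* (P) *and $F(x_\varepsilon)$ is $K$-bounded, then $F(x_\varepsilon)$ is an ε-witness. If $x_\varepsilon\in M$ and $y_\varepsilon\in F(x_\varepsilon)$ satisfies* (2.1)*, then $\{y_\varepsilon\}$ is an ε-witness.*

*Proof.* Put $A=F(x_\varepsilon)$ and suppose that $F(x)+te\le^lA$ with $x\in M$ and $t>\varepsilon$. Then $F(x)+\varepsilon e<^lA$, so minimality gives $A<^lF(x)+\varepsilon e$. Hence

$$A\subseteq F(x)+te+K\subseteq A+(t-\varepsilon)e+K,$$

contrary to (2.2). The second assertion follows from $(t-\varepsilon)e+K\subseteq\operatorname{int}K$ for $t>\varepsilon$. □

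## 3. Lagrangian multiplier rule

In this section we relate (P) to an unconstrained problem. Let $\mathscr L_+(Z,Y)$ be the set of continuous linear maps $T:Z\to Y$ with $T(C)\subseteq K$. For such a map put $L(x,T):=F(x)+T(G(x))$ and consider

$$(\mathrm{UP})_T\qquad\text{WMin}\ L(x,T)\quad\text{subject to}\quad x\in X.$$

Approximate solutions of $(\mathrm{UP})_T$ are defined as for (P). For $x\in M$ the set $T(G(x))$ meets $-K$, so

$$L(x,T)\le^lF(x)\qquad\text{for all }x\in M,\ T\in\mathscr L_+(Z,Y).\tag{3.1}$$

For comparison, we first recall the rule of Lalitha and Dhingra.

**Theorem 3.1** ([11], Thm. 3.2). *Suppose that $\nu_1=0$, that CQ holds, and that $x_\varepsilon$ is an ε-$l$-weak minimal solution of* (P) *whose image has a strong minimum. Then $x_\varepsilon$ is an ε-$l$-weak minimal solution of $(\mathrm{UP})_{T_\varepsilon}$ for some $T_\varepsilon\in\mathscr L_+(Z,Y)$ with*

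$$-T_\varepsilon(G(x_\varepsilon)\cap(-C))\subseteq(\operatorname{int}K\cup\{0\})\setminus(\varepsilon e+\operatorname{int}K).$$

The following is our main result.

**Theorem 3.2.** *Assume that* (P) *satisfies CQ. Let $x_\varepsilon$ be an ε-$l$-weak minimal solution of* (P) *and $A=F(x_\varepsilon)$, or let $x_\varepsilon\in M$ and let $A$ be any ε-witness of $x_\varepsilon$. Suppose that*

$$\gamma:=\varepsilon+\rho(A)<\infty.$$

*Then there is $\psi\in C^+$ such that the map $T_\varepsilon:=\psi(\cdot)e\in\mathscr L_+(Z,Y)$ has the following properties.*

(i) *$\psi(z)\geq-\gamma$ for all $z\in G(x_\varepsilon)$. In particular,*

$$-T_\varepsilon(G(x_\varepsilon)\cap(-C))\subseteq(\operatorname{int}K\cup\{0\})\setminus(\gamma e+\operatorname{int}K).$$

(ii) *For every $\eta>\gamma$,*

$$L(x,T_\varepsilon)+\eta e\not<^lA\qquad\text{for all }x\in X,\tag{3.2}$$

*and $x_\varepsilon$ is an η-$l$-weak minimal solution of $(\mathrm{UP})_{T_\varepsilon}$.*

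(iii) *If $A$ is $K$-compact, then* (ii) *also holds for $\eta=\gamma$.*

*Proof.* Since $\rho(A)<\infty$, the set $A$ is $K$-bounded. By Lemma 2.6 it is an ε-witness in both cases. Define

$$E:=\{(t,z)\in\mathbb R\times Z:\ A+te\subseteq F(x)+K\text{ and }z\in G(x)\text{ for some }x\in X\}.$$

By $K$-boundedness,

$$\text{for each }x\in X\text{ there is }t\in\mathbb R\text{ with }\{t\}\times G(x)\subseteq E.\tag{3.3}$$

We claim that

$$\operatorname{conv}E\cap\big((-\infty,-\gamma)\times(-\operatorname{int}C)\big)=\emptyset.\tag{3.4}$$

Suppose that $(t,z)$ lies in this intersection. Since $t+\rho(A)<-\varepsilon$, we can choose $m\in\mathbb N$, $\tau\in\mathbb R$, $\delta>0$ and $c_1,\dots,c_m\in\operatorname{conv}A$ such that

$$A+\tau e\subseteq\{c_1,\dots,c_m\}+K,\qquad t+\nu_m+\tau+\delta<-\varepsilon.\tag{3.5}$$

For $(t',z')\in E$ we have $(A+t'e)^m\times\{z'\}\subseteq W_m$. Since $\operatorname{conv}(A^m)=(\operatorname{conv}A)^m$, it follows that

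$$(c_1+t'e,\dots,c_m+t'e,z')\in\operatorname{conv}W_m.$$

The left side is affine in $(t',z')$, so this relation holds on $\operatorname{conv}E$ and in particular at $(t,z)$. By the definition of $\nu_m$,

$$\big(c_1+(t+\nu_m)e,\dots,c_m+(t+\nu_m)e,z\big)\in\operatorname{cl}W_m.$$

This point belongs to the open set

$$\prod_{i=1}^m\big(c_i+(t+\nu_m+\delta)e-\operatorname{int}K\big)\times(-\operatorname{int}C),$$

which therefore meets $W_m$. Hence there is a single $x\in X$ such that $G(x)+C$ meets $-\operatorname{int}C$ and

$$c_i+(t+\nu_m+\delta)e\in F(x)+K\qquad(i=1,\dots,m).$$

Then $x\in M$, and the inclusion in (3.5) gives

$$A+(t+\nu_m+\tau+\delta)e\subseteq F(x)+K.$$

By the inequality in (3.5), this contradicts the fact that $A$ is an ε-witness. So (3.4) holds.

The second set in (3.4) is open and convex, and $E\neq\emptyset$. Separation gives a nonzero pair $(\alpha,\psi)\in\mathbb R\times Z^*$ whose values on that open set do not exceed its values on $E$. It follows that $\alpha\geq0$, $\psi\in C^+$ and $\alpha t+\psi(z)\geq-\alpha\gamma$ on $E$. If $\alpha=0$, then $\psi\ne0$, and (3.3) shows that $\psi\geq0$ on $G(X)$, contrary to CQ. We may therefore take $\alpha=1$, so that

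$$t+\psi(z)\geq-\gamma\qquad\text{for all }(t,z)\in E.\tag{3.6}$$

(i) For $z\in G(x_\varepsilon)$ we have $(0,z)\in E$, so $\psi(z)\geq-\gamma$. If also $z\in-C$, then $-T_\varepsilon(z)=se$ with $0\le s\le\gamma$. This gives the stated inclusion.

(ii) Suppose that $L(x,T_\varepsilon)+\eta e<^lA$ for some $x\in X$. The number $\mu:=\inf\psi(G(x))$ is finite by (3.3) and (3.6). Since $T_\varepsilon(G(x))\subseteq\mu e+K$, we obtain

$$A\subseteq F(x)+(\mu+\eta)e+K.$$

Thus $(-\mu-\eta,z)\in E$ for every $z\in G(x)$. Taking the infimum over these $z$ in (3.6) gives $\eta\le\gamma$. This proves (3.2) for $\eta>\gamma$.

By (3.1) we have $L(x_\varepsilon,T_\varepsilon)\le^lF(x_\varepsilon)\le^lA$. So (3.2) implies that no $x\in X$ satisfies $L(x,T_\varepsilon)+\eta e<^lL(x_\varepsilon,T_\varepsilon)$. Hence $x_\varepsilon$ is an η-$l$-weak minimal solution of $(\mathrm{UP})_{T_\varepsilon}$.

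(iii) If $L(x,T_\varepsilon)+\gamma e<^lA$, then Lemma 2.1(i) gives $L(x,T_\varepsilon)+(\gamma+\delta)e<^lA$ for some $\delta>0$, contrary to (ii). So (3.2) holds for $\eta=\gamma$, and minimality follows as before. □

**Remark 3.3.** Let $\nu_1=0$. If $F(x_\varepsilon)$ has a strong minimum, then it is $K$-compact and $r_1(F(x_\varepsilon))=0$. Thus $\gamma=\varepsilon$, and we recover Theorem 3.1.

If $x_\varepsilon$ is a solution in the vector sense, take $A=\{y_\varepsilon\}$, so that again $\gamma=\varepsilon$. For $z\in G(x_\varepsilon)\cap(-C)$, relation (3.2) shows that $L(X,T_\varepsilon)+\varepsilon e$ misses $y_\varepsilon+T_\varepsilon(z)-\operatorname{int}K$. So $x_\varepsilon$ is an ε-weak minimal solution of $(\mathrm{UP})_{T_\varepsilon}$ in the vector sense. This is the necessity part of Theorem 4.6 of [14].

The higher orders give further cases in which no tolerance is lost.

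**Corollary 3.4.** *Assume CQ, let $x_\varepsilon\in M$, and suppose that one of the following holds:*

(a) *for some $m$, $\nu_m=0$ and $F(x_\varepsilon)\subseteq\{a_1,\dots,a_m\}+K$ with $a_1,\dots,a_m\in F(x_\varepsilon)$;*

(b) *$\nu_m=0$ for all $m$, and $F(x_\varepsilon)$ is $K$-compact.*

*Then $x_\varepsilon$ is an ε-$l$-weak minimal solution of* (P) *if and only if some $T\in\mathscr L_+(Z,Y)$ satisfies $L(x,T)+\varepsilon e\not<^lF(x_\varepsilon)$ for all $x\in X$. In that case the conclusion of Theorem 3.1 holds.*

*Proof.* In both cases $F(x_\varepsilon)$ is $K$-compact, and $\rho(F(x_\varepsilon))=0$ by Lemma 2.3. Necessity and the last assertion follow from Theorem 3.2. Sufficiency follows from (3.1). □

Case (b) covers the nonconvex integral problems of Example 2.4(b) at points with a $K$-compact image. The next example illustrates case (a).

**Example 3.5.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$, $Z=\mathbb R$, $C=\mathbb R_+$ and $X=\mathbb R^2\times\mathbb R^2$. Put $F(p,q)=\{p,q\}$ and $G(p,q)=\{g(p,q)\}$, where

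$$g(p,q)=1-\min\{p_1,q_1\}-\min\{p_2,q_2\}-\min\{p_1+p_2,q_1+q_2\}.$$

The function $g$ is convex, and $g(p',q')\le g(p,q)$ whenever $p',q'\in\{p,q\}+K$. Hence $W_2$ is the epigraph of $g$, and $\nu_2=0$. Since $g(e,e)<0$, CQ holds.

Let $x_0=((0,1),(1,0))$, so that $g(x_0)=0$. If $F(x)<^lF(x_0)$, then all three minima are strictly smaller at $x$ than at $x_0$, and so $g(x)>0$. Thus $x_0$ is a $0$-$l$-weak minimal solution, and Corollary 3.4(a) applies with $m=2$.

An explicit multiplier is $T_0(z)=ze/4$. Indeed, $g(p+te,q+te)=g(p,q)-4t$, so each $L(x,T_0)$ is the image under $F$ of a feasible point.

On the other hand, $g(p,p)=0$ for $p=(0,1)-e/4$ and for $p=(1,0)-e/4$. So $x_0$ is not a solution in the vector sense for any $\varepsilon<1/4$, and the rules of [7, 11, 14] do not yield this exact multiplier. The map $F$ is not cone convex either, since $F(x_0)+K$ is not convex.

We next estimate the radii in finite dimensions. The first bound is a one-sided analogue of Bohnenblust's inequality [2] and uses the classical barycentre argument.

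**Proposition 3.6.** *Let $\dim Y=n\geq2$, and let $A$ be nonempty and compact with $A-A\subseteq-\Delta e+K$, where $\Delta>0$. Then*

$$r_1(A)\le\frac{n-1}{n}\,\Delta,\qquad r_m(A)\le\frac{4\Delta}{m^{1/(n-1)}-1}\quad(m\geq2).$$

*The constant $(n-1)/n$ and the exponent $1/(n-1)$ cannot be improved in general.*

*Proof.* Let $\pi:Y\to Y/\mathbb Re$ be the quotient map, $Q=\operatorname{conv}A$ and $t=(n-1)\Delta/n$. The sets $\pi(Q\cap(a+te-K))$, $a\in A$, are compact and convex in a space of dimension $n-1$. If $\bar a$ is the barycentre of $a_1,\dots,a_n\in A$, then

$$a_i-\bar a=\frac1n\sum_{j\ne i}(a_i-a_j)\in-te+K.$$

So any $n$ of these sets intersect, and by Helly's theorem all of them have a common point $u$. The lowest point $c$ of the segment $Q\cap\pi^{-1}(u)$ lies in $a+te-K$ for every $a\in A$. Hence $r_1(A)\le t$.

For the second bound, give $Y$ the norm with unit ball $(e-K)\cap(-e+K)$, and give $Y/\mathbb Re$ the quotient norm. Fix $\varphi\in K_e^+$ and put $\delta=2\Delta/(m^{1/(n-1)}-1)$. Choose $a_1,a_2,\dots$ successively, with $a_j$ minimizing $\varphi$ on the compact set

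$$\{a\in A:\|\pi(a-a_i)\|\geq\delta\text{ for all }i<j\},$$

as long as this set is nonempty. The open balls of radius $\delta/2$ about the points $\pi(a_j)$ are disjoint and lie in a ball of radius $\Delta+\delta/2$. Comparing volumes, at most $(1+2\Delta/\delta)^{n-1}=m$ points are chosen.

Given $a\in A$, let $j$ be the first index with $\|\pi(a-a_j)\|<\delta$. Then $\varphi(a)\geq\varphi(a_j)$, and $a-a_j=se+v$ with $s\in\mathbb R$ and $\|v\|<\delta$. Thus $s\geq-\varphi(v)\geq-\delta$, and so $a+2\delta e\in a_j+K$. This gives $r_m(A)\le2\delta$.

Finally, take $K=\mathbb R^n_+$, $e=(1,\dots,1)$ and $A=-\Sigma$, where $\Sigma=\{y\in K:\sum_i y_i=1\}$. Here $\Delta=1$ is admissible. If $A+te\subseteq c+K$ with $c\in A$, then every coordinate of $c$ is at most $t-1$, so $t\geq(n-1)/n$. For any $c\in A$ and $t\ge0$, the set $A\cap(c-te+K)$ lies in a translate of $nt\Sigma$. If $m$ such sets cover $A$, then $m(nt)^{n-1}\geq1$. Hence $r_m(A)\geq n^{-1}m^{-1/(n-1)}$. □

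**Remark 3.7.** Suppose that $\dim Y=n\ge2$, and keep all the hypotheses of Theorem 3.1 except the strong minimum. If $F(x_\varepsilon)$ is as in Proposition 3.6, then the conclusion of that theorem holds with $\varepsilon+\frac{n-1}{n}\Delta$ in place of $\varepsilon$. If $\nu_m=0$, the loss is at most of order $\Delta m^{-1/(n-1)}$. By the last part of Proposition 3.6 and Theorem 4.2 below, this constant and this order are optimal for the multiplier rule itself.

## 4. Sharpness of the multiplier rule

In this section we show that the threshold in Theorem 3.2 is optimal for each individual image set, even if multipliers not of the form $\psi(\cdot)e$ are allowed. All our examples have $Z=\mathbb R$ and $C=\mathbb R_+$, so every $T\in\mathscr L_+(Z,Y)$ has the form $T(z)=zk$ with $k\in K$.

**Theorem 4.1.** *Let $A\subseteq Y$ be nonempty with $A+K\neq Y$. Let $\beta_1,\beta_2,\ldots\in[0,\infty]$ be not all infinite, and suppose that*

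$$\gamma:=\varepsilon+\inf_m\big(\beta_m+r_m(A)\big)\in(0,\infty].$$

*Then there is a problem* (P) *with one real-valued constraint such that*

(i) *Slater's condition holds, and $\nu_m\le\beta_m$ for every $m$;*

(ii) (P) *has an ε-$l$-weak minimal solution $x_\varepsilon$ with $F(x_\varepsilon)=A$;*

(iii) *$x_\varepsilon$ is not an η-$l$-weak minimal solution of $(\mathrm{UP})_T$ for any $T\in\mathscr L_+(Z,Y)$ and any $\eta\in[0,\gamma)$.*

*Proof.* The elements of $X$ are pairs $(D,z)$, and we put $F(D,z)=D$ and $G(D,z)=\{z\}$. The pairs are

- $x_\varepsilon=(A,0)$;
- $(\{c_1,\dots,c_m\}+(\beta_m-t)e,\,-1)$, where $\beta_m<\infty$, $c_1,\dots,c_m\in\operatorname{conv}A$ and $t<\gamma$;
- $(A-te,\,z)$, where $t<\gamma$ and $z>0$.

(i) The pairs of the second kind give Slater's condition. The set $U=\bigcup_{t<\gamma}(\operatorname{conv}A-te+K)$ is convex, being an increasing union of convex sets, and it contains every value of $F$. Hence

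$$\operatorname{conv}W_m\subseteq U^m\times[-1,\infty).$$

Any $m$ points of $U$ lie in $\{c_1,\dots,c_m\}-te+K$ for suitable $c_i\in\operatorname{conv}A$ and a common $t<\gamma$. If $\beta_m<\infty$, the pairs of the second kind therefore give

$$\big(U^m\times[-1,\infty)\big)+\beta_m(e,\dots,e,0)\subseteq W_m.$$

Thus $\nu_m\le\beta_m$.

(ii) The feasible points other than $x_\varepsilon$ are of the second kind. If one of them satisfied $F(x)+\varepsilon e<^lA$, then

$$A+(t-\beta_m-\varepsilon)e\subseteq\{c_1,\dots,c_m\}+K.$$

This would give $t\geq\varepsilon+\beta_m+r_m(A)\geq\gamma$, a contradiction.

(iii) Let $T(z)=zk$ and $\eta<t<\gamma$. Choose $z>0$ so small that $v:=(t-\eta)e-zk\in\operatorname{int}K$. For $x=(A-te,z)$ we have

$$L(x,T)+\eta e=A-v<^lA=L(x_\varepsilon,T).$$

The reverse relation would give $A-v\subseteq A+K$, and by induction $A-jv\subseteq A+K$ for all $j\in\mathbb N$. Since $v\in\operatorname{int}K$, this would force $A+K=Y$. □

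The loss is not caused by a lack of compactness or continuity, as the next result shows.

**Theorem 4.2.** *Let $Y$ be finite dimensional, let $A\subseteq Y$ be nonempty and compact, and let $m\in\mathbb N$ and $0\le\eta<\varepsilon+r_m(A)$. Then there is a problem* (P) *such that*

(i) *$X$ is a compact metric space, $F$ is compact-valued and Hausdorff continuous, and $G$ is real-valued and continuous;*

(ii) *Slater's condition holds, and $\nu_1=\dots=\nu_m=0$;*

(iii) *some ε-$l$-weak minimal solution $x_\varepsilon$ with $F(x_\varepsilon)=A$ is not an η-$l$-weak minimal solution of $(\mathrm{UP})_T$ for any $T\in\mathscr L_+(Z,Y)$.*

*Proof.* Choose $t>\eta$ and $\delta>0$ with $t+\delta<\varepsilon+r_m(A)$, and put $D=\operatorname{conv}A-te$. Take $b$ with $A\subseteq b+\eta e+\operatorname{int}K$. Since $K$ is closed and pointed and $Y$ is finite dimensional, there is $\varphi\in K^+$ that is positive on $K\setminus\{0\}$, and its sublevel sets in $K$ are compact. Choose successively $\lambda_0\in(0,1)$, $N>0$ and $\zeta>0$ such that

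$$\lambda(b-u)\in-\delta e+K\qquad(u\in D,\ 0\le\lambda\le\lambda_0),\tag{4.1}$$

$$\min\varphi(D\cup\{b\})+\lambda_0N\geq\max\varphi(A),\tag{4.2}$$

$$(t-\eta)e-\zeta k\in\operatorname{int}K\qquad(k\in K,\ \varphi(k)\le N).\tag{4.3}$$

Let $P=b+\{k\in K:\varphi(k)=N\}$. Let $X$ consist of $[0,1]\times D^m\times P^m$ and two isolated points $x_\varepsilon$ and $x^*$. Define

$$F(\lambda,u,p)=\{(1-\lambda)u_i+\lambda p_i:1\le i\le m\},\qquad G(\lambda,u,p)=\{-\lambda\},$$

$$F(x_\varepsilon)=A,\quad G(x_\varepsilon)=\{0\},\qquad F(x^*)=A-te,\quad G(x^*)=\{\zeta\}.$$

Property (i) and Slater's condition are clear. The sets $D$ and $P$ are convex, and both $A$ and $A-te$ lie in $D+K$. Therefore

$$W_m=\operatorname{conv}\big((D^m\times\{0\})\cup(P^m\times\{-1\})\big)+K^m\times\mathbb R_+.$$

This set is convex, which proves (ii).

Suppose that $F(\lambda,u,p)+\varepsilon e<^lA$. If $\lambda\le\lambda_0$, then (4.1) gives

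$$A+(t+\delta-\varepsilon)e\subseteq\{u_1+te,\dots,u_m+te\}+K,$$

contrary to $t+\delta-\varepsilon<r_m(A)$. If $\lambda\geq\lambda_0$, then (4.2) gives $\varphi\geq\max\varphi(A)$ on $F(\lambda,u,p)$, which is again a contradiction. So $x_\varepsilon$ is an ε-$l$-weak minimal solution.

Now let $T(z)=zk$ with $k\in K$, so that $L(x_\varepsilon,T)=A$. If $\varphi(k)\le N$, then $L(x^*,T)+\eta e<^lA$ by (4.3). If $\varphi(k)>N$, take $x=(1,u,p)$ with every $p_i$ equal to $b+Nk/\varphi(k)$. Then $L(x,T)$ is a single point of $b-K$, so $L(x,T)+\eta e<^lA$. In either case the reverse relation would give $A<^lA$, contrary to Lemma 2.1(ii). □

We now determine exactly which condition on the image set can replace the strong minimum in Theorem 3.1 when nothing else in that theorem is changed. The set $B$ of lower bounds, and its separation from $W_1$, appear in [7] and in Lemma 4.10 of [14].

**Theorem 4.3.** *Let $A\subseteq Y$ be nonempty with $A+K\ne Y$, and let $B=\{b\in Y:A\subseteq b+K\}$. The following are equivalent.*

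(a) *For every problem* (P) *with $\nu_1=0$ that satisfies CQ, the conclusion of Theorem 3.1 holds at each ε-$l$-weak minimal solution $x_\varepsilon$ with $F(x_\varepsilon)=A$.*

(b) *$B\neq\emptyset$, and for every $\varphi\in K_e^+$ there is $a\in A$ with $\varphi(a)=\sup\varphi(B)$.*

*If $Y$ is separable, these statements hold if and only if $A$ has a strong minimum.*

*Proof.* (b)⇒(a). By Lemma 2.6, $A$ is an ε-witness. Consider the open convex set

$$(B-\varepsilon e-\operatorname{int}K)\times(-\operatorname{int}C).$$

If it met $W_1$, there would be $x\in M$, $b\in B$ and $t>\varepsilon$ with $b\in F(x)+te+K$, and hence $F(x)+te\le^lA$. So it misses $W_1$, and therefore also the convex set $\operatorname{cl}W_1$.

Separation gives a nonzero pair $(\varphi,\psi)\in K^+\times C^+$, and CQ excludes $\varphi=0$. After normalizing $\varphi(e)=1$ we have

$$\varphi(y)+\psi(z)\geq\sup\varphi(B)-\varepsilon\qquad\text{for all }(y,z)\in W_1.$$

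Take $a$ as in (b). Then $\varphi\geq\varphi(a)-\varepsilon$ on $F(M)$, so $\{a\}$ is an ε-witness. Since $\rho(\{a\})=0$, Theorem 3.2 gives (a).

(a)⇒(b). If $B=\emptyset$, then $r_m(A)=\infty$ for all $m$, and Theorem 4.1 with all $\beta_m=0$ contradicts (a). So $B\ne\emptyset$. Suppose that (b) fails. Then some $\varphi\in K_e^+$ satisfies

$$\varphi(a)>\beta:=\sup\varphi(B)\qquad\text{for all }a\in A.$$

With the convention used in the proof of Theorem 4.1, let $X$ consist of the pairs

- $x_\varepsilon=(A,0)$;
- $(\{y\},z)$, where $\varphi(y)+z>\beta-\varepsilon$;
- $x^*=(\{y:\varphi(y)\geq\beta-\varepsilon-1\},\,1)$.

Slater's condition holds, and $\operatorname{cl}W_1$ is the half-space $\{(y,z):\varphi(y)+z\geq\beta-\varepsilon\}$. For a feasible pair $(\{y\},z)$ of the second kind we have $\varphi(y+\varepsilon e)>\beta$, so $y+\varepsilon e\notin B$. Hence $x_\varepsilon$ is an ε-$l$-weak minimal solution.

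Let $T(z)=zk$ with $k\in K$. If $\varphi(k)\le1$, then $L(x^*,T)+\varepsilon e$ contains $\{y:\varphi(y)\geq\beta\}$. Thus $L(x^*,T)+\varepsilon e<^lA$, and the reverse relation fails because $\beta e\notin A+K$.

If $\varphi(k)>1$, fix $b\in B$ and put $y=b-(1+\varepsilon)e-zk$. Then $\varphi(y)+z\to+\infty$ as $z\to-\infty$, so $x=(\{y\},z)\in X$ for some $z$. Now $L(x,T)+\varepsilon e=\{b-e\}<^lA$, and the reverse relation fails because $\varphi(b-e)<\beta$.

Since $L(x_\varepsilon,T)=A$, the point $x_\varepsilon$ is not an ε-$l$-weak minimal solution of any $(\mathrm{UP})_T$. This contradicts (a).

It remains to prove the last assertion. A strong minimum lies in $A\cap B$, so it yields (b). Conversely, let $Y$ be separable and assume (b). Take a dense sequence $(y_j)$ in the open set $Y\setminus K$. Separating $y_j$ from $\operatorname{int}K$ gives $\varphi_j\in K_e^+$ with $\varphi_j(y_j)\le0$. If $y\notin K$, the nonempty open set $(y+\operatorname{int}K)\setminus K$ contains some $y_j$, and then $\varphi_j(y)<0$. Therefore

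$$K=\{y\in Y:\varphi_j(y)\geq0\text{ for all }j\}.$$

Each $|\varphi_j|$ is at most $1$ on the neighbourhood $(e-K)\cap(-e+K)$ of $0$. So $\varphi:=\sum_{j\geq1}2^{-j}\varphi_j$ belongs to $K_e^+$. By (b) there is $a_0\in A$ with $\inf_{b\in B}\varphi(a_0-b)=0$. For $a\in A$ and $b\in B$,

$$\varphi_j(a_0-a)\le\varphi_j(a_0-b)\le2^j\varphi(a_0-b).$$

Taking the infimum over $b$ gives $\varphi_j(a-a_0)\geq0$ for all $j$. Hence $A\subseteq a_0+K$. □

**Remark 4.4.** Let $Y=\mathbb R$, $K=\mathbb R_+$ and $A=(0,1]$. Then $r_1(A)=0$, but (b) fails. The problem constructed above shows that $K$-compactness cannot simply be omitted from Theorem 3.2(iii).

Separability cannot be omitted from the last assertion of Theorem 4.3 either.

**Example 4.5.** Let $\Gamma$ be an uncountable set, $Y=\ell^\infty(\Gamma)$, $K$ the cone of nonnegative functions and $e\equiv1$. Let $A$ consist of the indicator functions of the singletons of $\Gamma$. No two distinct elements of $A$ are comparable, and $B=-K$. For $\varphi\in K_e^+$, every sum of values $\varphi(a)$ over finitely many distinct $a\in A$ is at most $1$. Since $A$ is uncountable, $\varphi(a)=0=\sup\varphi(B)$ for some $a\in A$. So (a) holds although $A$ has no strong minimum.

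## 5. Lagrangian duality

We now apply Theorem 3.2 to the dual problem of [11]. For $\eta\geq0$, let $N_\eta$ be the set of pairs $(x,T)\in X\times\mathscr L_+(Z,Y)$ such that $x$ is an η-$l$-weak minimal solution of $(\mathrm{UP})_T$. The dual problem is

$$(\mathrm D)_\eta\qquad\text{WMax}\ L(x,T)\quad\text{subject to}\quad(x,T)\in N_\eta.$$

A member $S$ of a family of nonempty subsets of $Y$ is *η-$l$-weak maximal* if $S<^lS'-\eta e$ implies $S'-\eta e<^lS$ for every member $S'$. A map $T$ is an *η-$l$-weak maximal solution* of $(\mathrm D)_\eta$ if there is $x$ such that $(x,T)\in N_\eta$ and $L(x,T)$ is η-$l$-weak maximal among the values of $L$ on $N_\eta$.

**Theorem 5.1.** *Assume CQ. Let $x_\varepsilon$ be an ε-$l$-weak minimal solution of* (P) *such that $A=F(x_\varepsilon)$ is $K$-compact and $\gamma=\varepsilon+\rho(A)<\infty$. Let $T_\varepsilon=\psi(\cdot)e$ be given by Theorem 3.2, and put $s=-\inf\psi(G(x_\varepsilon))$. Then $0\le s\le\gamma$, $(x_\varepsilon,T_\varepsilon)\in N_\gamma$, and*

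$$L(x_\varepsilon,T_\varepsilon)\not<^lL(x,T)-(\gamma+s)e\qquad\text{for all }(x,T)\in N_\gamma.$$

*In particular, if $\gamma=0$ or $G(x_\varepsilon)\subseteq C$, then $T_\varepsilon$ is a γ-$l$-weak maximal solution of $(\mathrm D)_\gamma$.*

*Proof.* Feasibility of $x_\varepsilon$ gives $s\geq0$. Theorem 3.2 gives $s\le\gamma$ and $(x_\varepsilon,T_\varepsilon)\in N_\gamma$. By the definition of $s$,

$$A-se\le^lL(x_\varepsilon,T_\varepsilon).\tag{5.1}$$

Suppose that $L(x_\varepsilon,T_\varepsilon)<^lL(x,T)-(\gamma+s)e$ for some $(x,T)\in N_\gamma$. By (3.1) and (5.1),

$$L(x_\varepsilon,T)+\gamma e\le^lA+\gamma e<^lL(x,T).$$

Since $(x,T)\in N_\gamma$, it follows that $L(x,T)<^lL(x_\varepsilon,T)+\gamma e$. Together these relations give $A<^lA$, contrary to Lemma 2.1(ii). In the two particular cases $s=0$. □

**Remark 5.2.** Theorem 5.1 contains the strong duality result of [11] (Thm. 4.8). It also shows that the hypothesis $G(x_\varepsilon)\subseteq C$ of that result is unnecessary when $\varepsilon=0$.

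## 6. η-$l$-weak saddle points

Following [11], a pair $(\bar x,\bar T)$ is an *η-$l$-weak saddle point* of $L$ if $(\bar x,\bar T)\in N_\eta$ and $L(\bar x,\bar T)$ is η-$l$-weak maximal in the family $\{L(\bar x,T):T\in\mathscr L_+(Z,Y)\}$.

**Theorem 6.1.** *Under the hypotheses of Theorem 5.1, $(x_\varepsilon,T_\varepsilon)$ is a γ-$l$-weak saddle point of $L$.*

*Proof.* We already know that $(x_\varepsilon,T_\varepsilon)\in N_\gamma$. Suppose that $L(x_\varepsilon,T_\varepsilon)<^lL(x_\varepsilon,T)-\gamma e$ for some $T\in\mathscr L_+(Z,Y)$. Using $s\le\gamma$, (5.1) and (3.1), we get

$$A-\gamma e\le^lL(x_\varepsilon,T_\varepsilon)<^lL(x_\varepsilon,T)-\gamma e\le^lA-\gamma e.$$

This contradicts Lemma 2.1(ii). □

**Remark 6.2.** In the situations of Corollary 3.4, every ε-$l$-weak minimal solution is therefore part of an ε-$l$-weak saddle point. The conditions $\varepsilon>0$ and $T_\varepsilon(G(x_\varepsilon))\subseteq K$ in Theorem 5.4 of [11] are not needed for this multiplier.

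## 7. Conclusions

For solid ordering cones and under CQ, the worst-case loss of tolerance in the Lagrangian multiplier rule at a $K$-bounded image $A$, given bounds $\nu_m\le\beta_m$ that are not all infinite, is exactly $\inf_m(\beta_m+r_m(A))$. This answers the question of [11]. Under near convexlikeness alone, the strong minimum can be dropped at the cost $r_1(A)$. In separable spaces, no weaker condition on a $K$-bounded image keeps the original tolerance for all such problems. The original tolerance is kept if $\nu_m=0$ and the image is dominated by $m$ of its own points, or if all the defects vanish and the image is $K$-compact.

For images that are not $K$-compact, we have characterized the validity of the rule at the threshold itself only in the case of order one without loss. An analogue of Theorem 4.3 for higher orders remains to be found.
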